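# A Least-Squares Proof of the Robust von Neumann Minimax Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The robust von Neumann minimax theorem of Jeyakumar, Li and Lee covers zero-sum games whose uncertain payoff is jointly concave-like in the maximizer's strategy and the uncertain parameter. It was obtained as a case of Ky Fan's minimax theorem. We prove it directly, from compactness and the expansion of one square, using no separation, fixed point or minimax theorem. The minimizer's strategy set may be any nonempty convex set, and the other two sets need only be nonempty and compact. We assume the upper semicontinuity that the original proof uses tacitly, and show by an example that it cannot in general be omitted. Short proofs of the accompanying characterization and of the results for four classes of uncertainty follow.

**Key words.** Robust minimax theorem, payoff uncertainty, concave-like functions, least squares.

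## 1 Introduction

Von Neumann's minimax theorem [12] says that every real $n\times m$ matrix $M$ satisfies

$$\min_{x\in S^n}\max_{y\in S^m}x^TMy=\max_{y\in S^m}\min_{x\in S^n}x^TMy,$$

where $S^n$ is the set of probability vectors in $\mathbb R^n$.

Jeyakumar, Li and Lee [9] extended it to a matrix $M(u)$ depending on an unknown parameter $u$ in a convex compact set $\mathcal U$. For a closed convex set $A$ and a convex compact set $B$, their robust minimax equality is

$$\inf_{x\in A}\max_{y\in B}\max_{u\in\mathcal U}x^TM(u)y=\max_{u\in\mathcal U}\max_{y\in B}\inf_{x\in A}x^TM(u)y.\tag{1.1}$$

The left side is the value of the minimizer's robust problem, and the right side is the value of the maximizer's optimistic problem. They assume that the payoff is concave-like in $(y,u)$, and tacitly that it is upper semicontinuous in $(y,u)$. Then (1.1) is an instance of Fan's theorem [5], so the work lies in the proof of that theorem.

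Fan's theorem has several proofs (see [2, 8, 10]). The shortest known to us is that of Borwein and Zhuang [2], which, like [8], rests on separation. Such a proof passes to finitely many strategies, builds an auxiliary set, shows that it is convex, separates it by a hyperplane, and checks that the normal can be scaled to a probability vector. The separation theorem, which is of the same depth as the minimax theorem [6], is quoted. A self-contained route is due to Nikaidô [11] and was recently simplified by Calder [4], whose account we rely on. It minimizes a double integral of squared positive parts over both players' strategies, differentiates, and integrates again to exploit skew-symmetry. The argument in [4] requires a continuous concave-convex payoff and two compact strategy sets, with a separate extension to one unbounded case. It does not cover the hypotheses of [9].

Our aim is a proof of (1.1) with fewer steps than either route. Against finitely many strategies of the minimizer, we choose $(y,u)$ to minimize the sum of the squared shortfalls below the left side of (1.1). If a shortfall remained, we could average those strategies with the shortfalls as weights and move slightly towards a best reply to the average. That would decrease the sum. No auxiliary set, multiplier, integral or derivative is needed, and unbounded $A$ requires no extra argument.

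The ingredients are classical. The reduction to finitely many strategies is standard [2, 5]. The sum of squared positive parts comes from Brown and von Neumann [3], and minimizing it is the method of [4, 11]. The small move along a segment is the one in the nearest-point proof of separation [13, §16]. Replying to the current shortfall vector is Blackwell's idea [1], familiar also from regret matching [7]. What we contribute is their arrangement. Since the shortfalls are measured from a fixed level and only $(y,u)$ is varied, the weights are explicit and nonnegative, and the concave-like condition can be applied exactly as stated.

Section 2 proves the theorem and the characterization of its hypothesis by linear perturbations. Section 3 recovers the four uncertainty classes of [9].

## 2 The Robust Minimax Theorem by Least Squares

We first fix notation. Inequalities between vectors or matrices are entrywise, $\|\cdot\|$ is the Euclidean norm, and $a^+$ is the vector with entries $\max\{a_i,0\}$. Since $a_i\le b_i$ gives $0\le a_i^+\le|b_i|$, we have

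$$a\le b\quad\Longrightarrow\quad\|a^+\|\le\|b\|.\tag{2.1}$$

The sets $A\subseteq\mathbb R^n$, $B\subseteq\mathbb R^m$ and $\mathcal U\subseteq\mathbb R^q$ are nonempty, and $M:\mathcal U\to\mathbb R^{n\times m}$. We write

$$Z=B\times\mathcal U,\qquad f(x,z)=x^TM(u)y\quad\text{for }z=(y,u)\in Z.$$

We use two facts about a nonempty compact set. An upper (lower) semicontinuous function attains its maximum (minimum) on it. A family of closed subsets has a common point if every finite subfamily does.

**Theorem 2.1. (Robust von Neumann Minimax Theorem [9])** *Let $A$ be convex, let $B$ and $\mathcal U$ be compact, and let $f(x,\cdot)$ be upper semicontinuous on $Z$ for each $x\in A$ (as it is when $M$ is continuous). Assume the concave-like condition*

$$(\forall z_0,z_1\in Z)\ (\forall t\in[0,1])\ (\exists z\in Z)\ (\forall x\in A)\qquad f(x,z)\ge(1-t)f(x,z_0)+tf(x,z_1).\tag{2.2}$$

*Then (1.1) holds, and its maxima are attained.*

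*Proof.* Let $v=\inf_{x\in A}\max_{z\in Z}f(x,z)$. Every $z$ satisfies $\inf_{x\in A}f(x,z)\le v$, so it suffices to find a $z$ with $f(x,z)\ge v$ for all $x\in A$. If $v=-\infty$, any $z$ will do, so let $v$ be finite. The sets $\{z\in Z:f(x,z)\ge v\}$ are closed. By compactness we therefore need only treat finitely many points $x_1,\dots,x_k\in A$.

Define $d(z)\in\mathbb R^k$ by $d_i(z)=v-f(x_i,z)$. Choose $z_0\in Z$ to minimize the lower semicontinuous function $\|d(z)^+\|^2$, and put $w=d(z_0)^+$. We must show that $w=0$.

Suppose not. Then $\sigma=\sum_iw_i>0$, and $\bar x=\sigma^{-1}\sum_iw_ix_i$ lies in $A$. By the definition of $v$, some $z_1\in Z$ has $f(\bar x,z_1)\ge v$. As $f$ is linear in $x$,

$$w^Td(z_1)=\sigma\big(v-f(\bar x,z_1)\big)\le0.\tag{2.3}$$

For $0<t<1$, condition (2.2) and $d(z_0)\le w$ give $z_t\in Z$ with $d(z_t)\le(1-t)w+t\,d(z_1)$. Using in turn the choice of $z_0$, (2.1), and (2.3) with $(1-t)^2\le1-t$, we get

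$$\|w\|^2\le\|d(z_t)^+\|^2\le\|(1-t)w+t\,d(z_1)\|^2\le(1-t)\|w\|^2+t^2\|d(z_1)\|^2.$$

Hence $\|w\|^2\le t\|d(z_1)\|^2$, which is false for small $t$. □

The proof does not use the assumptions in [9] that $A$ is closed and that $B$ and $\mathcal U$ are convex. As in [9], condition (2.2) can be checked geometrically.

**Corollary 2.1.** *Let $K=\{M(u)y:y\in B,\ u\in\mathcal U\}$. In Theorem 2.1, condition (2.2) may be replaced by either of the following:*

(a) *$K$ is convex;*

(b) *$A\subseteq\mathbb R^n_+$ and $K-\mathbb R^n_+$ is convex.*

*Proof.* Let $p$ be a convex combination of two points of $K$. Some $p'\in K$ satisfies $p'=p$ in case (a), and $p'\ge p$ in case (b). In both cases $x^Tp'\ge x^Tp$ for all $x\in A$, which is (2.2). □

Upper semicontinuity is not listed in the robust minimax theorem of [9], but it is a hypothesis of the version of Fan's theorem applied there. Without it the statement is false, even when every maximum in (1.1) is attained.

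**Example 2.1.** Let $A=\{(s,1)^T:s\in\mathbb R\}$, $B=\{1\}$, $\mathcal U=[0,1]$ and $M(u)=(u,g(u))^T$, where

$$g(0)=0,\qquad g(u)=1+\sqrt u\quad(0<u\le1).$$

The payoff $su+g(u)$ is concave in $u$, so (2.2) holds. For each $s$, the continuous function $su+\sqrt u$ has a positive maximum on $[0,1]$, necessarily at some $u>0$. Thus the payoff attains a maximum greater than $1$. For $s\le-1/2$ this maximum is $1+1/(4|s|)$, so the left side of (1.1) equals $1$. The infimum of the payoff over $s$ is $-\infty$ when $u>0$ and $0$ when $u=0$, so the right side equals $0$.

**Remark 2.1.** The proof of Theorem 2.1 also gives Fan's theorem. Let $A$ be any nonempty set and $Z$ any nonempty compact space. Let $f:A\times Z\to\mathbb R$ be upper semicontinuous and concave-like in $z$, and let $-f$ be concave-like in $x$. Induction on $k$ gives $\bar x\in A$ with $f(\bar x,\cdot)\le\sigma^{-1}\sum_iw_if(x_i,\cdot)$. The equality in (2.3) becomes "$\le$", and nothing else changes.

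In particular, suppose that $A\subseteq\mathbb R^n$ is convex and compact and that (2.2) holds. Applying this form of the result to $-x^TM(u)y$, with the roles of $x$ and $z$ exchanged, gives

$$\min_{x\in A}\sup_{z\in Z}f(x,z)=\sup_{z\in Z}\min_{x\in A}f(x,z)$$

with no regularity assumption on $M$. So for closed convex $A$, a gap like that of Example 2.1 can occur only if $A$ is unbounded.

We turn to the characterization. Its converse half is proved in [9] with conjugate functions and their epigraphs, but it needs only the fact that a maximum is at least an average.

**Theorem 2.2. (Characterization [9])** *Let $A$ be convex, let $B$ and $\mathcal U$ be compact, and let $f(x,\cdot)$ be upper semicontinuous for each $x\in A$. Then (2.2) holds if and only if*

$$\inf_{x\in A}\max_{z\in Z}\{f(x,z)+x^Ta\}=\max_{z\in Z}\inf_{x\in A}\{f(x,z)+x^Ta\}\qquad\text{for all }a\in\mathbb R^n.\tag{2.4}$$

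*Proof.* Assume (2.2). Append $a$ to $M(u)$ as an extra column and replace $B$ by $B\times\{1\}$. This adds $x^Ta$ to the payoff and preserves the hypotheses of Theorem 2.1, which gives (2.4).

Conversely, assume (2.4), and fix $z_0=(y_0,u_0)$, $z_1=(y_1,u_1)$ and $t\in[0,1]$. As in [9], take $a=-(1-t)M(u_0)y_0-tM(u_1)y_1$. For each $x$, the numbers $f(x,z_0)+x^Ta$ and $f(x,z_1)+x^Ta$ have weighted average zero. So the left side of (2.4) is nonnegative. A maximizer $z$ on the right side therefore satisfies $f(x,z)\ge-x^Ta$ for all $x\in A$, which is (2.2). □

## 3 Four Classes of Payoff Uncertainty

For a nonempty set $\mathcal V$ of $n\times m$ matrices, consider the equality

$$\min_{x\in S^n}\max_{y\in S^m}\max_{M\in\mathcal V}x^TMy=\max_{M\in\mathcal V}\max_{y\in S^m}\min_{x\in S^n}x^TMy.\tag{3.1}$$

Apply Corollary 2.1(a) with the matrix itself as the parameter. It shows that (3.1) holds whenever $\mathcal V$ is compact and

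$$K(\mathcal V)=\{My:M\in\mathcal V,\ y\in S^m\}$$

is convex. The minima are attained because $S^n$ is compact. In the first three classes we simply identify $K(\mathcal V)$. Below, $M_0\in\mathbb R^{n\times m}$, $\rho>0$, and $e\in\mathbb R^m$ is the all-ones vector. The use of matrices of the form $ae^T$ is taken from [9].

### 3.1 Uncertainty in the Matrix 1-Norm

Let $\|\Delta\|_1$ be the operator norm induced by the $l_1$-norms.

**Theorem 3.1.** *Equality (3.1) holds for $\mathcal V=\{M_0+\Delta:\|\Delta\|_1\le\rho\}$.*

*Proof.* Let $y\in S^m$. If $\|\Delta\|_1\le\rho$, then $\|\Delta y\|_1\le\rho$. Conversely, every $a$ with $\|a\|_1\le\rho$ equals $\Delta y$ for $\Delta=ae^T$, which has norm $\|a\|_1$. So $K(\mathcal V)=M_0S^m+\{a:\|a\|_1\le\rho\}$, a convex set. □

### 3.2 Uncertainty of Rank One

**Theorem 3.2.** *Equality (3.1) holds for $\mathcal V=\{M_0+\rho bc^T:\|b\|_\infty\le1,\ \|c\|_\infty\le1\}$.*

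*Proof.* The set $\mathcal V$ is compact. For $y\in S^m$ we have $|c^Ty|\le1$, and the choice $c=e$ gives $c^Ty=1$. So $K(\mathcal V)=M_0S^m+\{a:\|a\|_\infty\le\rho\}$, a convex set. □

### 3.3 Affine Uncertainty in Each Column

**Theorem 3.3.** *For $j=1,\dots,m$, let $\mathcal U_j\subseteq\mathbb R^{q_j}$ be nonempty, convex and compact, and let $a_j:\mathbb R^{q_j}\to\mathbb R^n$ be affine. Then (3.1) holds for*

$$\mathcal V=\{(a_1(u_1),\dots,a_m(u_m)):u_j\in\mathcal U_j,\ j=1,\dots,m\}.$$

*It remains true with $\min_{x\in S^n}$ replaced by $\inf_{x\in A}$, for any nonempty convex $A\subseteq\mathbb R^n$.*

*Proof.* The set $\mathcal V$ is compact and each $C_j=a_j(\mathcal U_j)$ is convex. Hence $K(\mathcal V)=\bigcup_{y\in S^m}\sum_jy_jC_j$ is convex, because $\alpha C_j+\beta C_j=(\alpha+\beta)C_j$ for $\alpha,\beta\ge0$. Corollary 2.1(a) gives both claims. □

### 3.4 Isotone Uncertainty

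In this class one matrix dominates all the others, and no continuity of $M$ is required.

**Theorem 3.4.** *Let $\mathcal U\subseteq\mathbb R^q$ be nonempty, compact and closed under entrywise maxima of pairs. Suppose that $M(u)\le M(u')$ whenever $u\le u'$ in $\mathcal U$. Then (3.1) holds for $\mathcal V=M(\mathcal U)$.*

*Proof.* Let $u^*$ maximize the sum of the coordinates over $\mathcal U$. For $u\in\mathcal U$, the point $\max\{u,u^*\}$ lies in $\mathcal U$ and dominates $u^*$, so it equals $u^*$. Thus $u\le u^*$, and $x^TM(u)y\le x^TM(u^*)y$ for all $x\in S^n$ and $y\in S^m$. On both sides of (3.1), the maximum over $\mathcal V$ is therefore attained at $M(u^*)$. It remains to apply (3.1) to the singleton $\{M(u^*)\}$, for which $K=M(u^*)S^m$ is convex. □
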